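# Surrogate Duality and the Integrality of Packing and Covering Programs

Claude

*Autonomous unpublished manuscript*

The surrogate dual of an integer program is never weaker than the lagrangian dual. This paper asks whether it solves, for every cost vector, classes of problems that the lagrangian dual does not. For 0–1 set packing and set covering with all rows dualized, we show that it does not in three cases: packing with a clique matrix, covering when no minimally nonideal minor has a two-element cover, and either problem with a sufficiently sparse matrix. In each case, either the linear programming relaxation is integral, or there are polynomially bounded integer costs that produce a duality gap of which the surrogate dual closes nothing. In particular, the surrogate dual of the clique formulation of a graph is always exact if and only if the graph is perfect. A minimally nonideal matrix has an always exact surrogate dual if and only if it has a two-element cover. A companion result for $0,\pm1$ matrices, with variables in $\{0,1,2,3\}$, characterizes total unimodularity.

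*Key words:* Integer Programming, Surrogate Duality, Lagrangian Duality, Perfect Graphs, Ideal Matrices.

## 1. Introduction

Let $S$ be the set of integer points in a bounded box, and consider a feasible integer program

$$(P)\qquad \text{minimize } cx,\quad \text{subject to } Ax\le b,\quad x\in S.$$

Multipliers $v\ge0$ and $u\ge 0$ define the surrogate and lagrangian relaxations

$$(P^v)\quad \min\{cx:\ v(Ax-b)\le0,\ x\in S\},\qquad (P_u)\quad \min\{cx+u(Ax-b):\ x\in S\}.$$

With $\nu(\cdot)$ denoting optimal value, the associated duals are

$$(D_S)\quad \max_{v\ge0}\nu(P^v),\qquad\qquad (D_L)\quad \max_{u\ge0}\nu(P_u).$$

The theory of $(D_S)$ goes back to Greenberg and Pierskalla [13] and Glover [12]. One always has $\nu(D_L)\le\nu(D_S)\le\nu(P)$. For our sets $S$, $\nu(D_L)$ is the value of the linear programming relaxation (Geoffrion [11]). Thus the lagrangian dual is exact for every $c$ precisely when that relaxation is *integral*, meaning that all its extreme points are integer. The theories of perfect, ideal and totally unimodular matrices describe when this happens.

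Karwan and Rardin [16] compared the two duals by fixing the constraints and letting the costs vary. They proved that, unless the relaxation is integral, some $c$ gives $\nu(D_S)>\nu(D_L)$. They also showed that equality of the duals requires an exact complementarity condition, which they expected to be rare. Two questions follow. For which constraints does the surrogate dual *always* improve on an inexact lagrangian bound? For which is it always exact? Since $(P^v)$ is a knapsack problem, one might expect classes much larger than the perfect and ideal matrices.

We know of no earlier answer. Chvátal and Hammer [7] characterized the packing problems whose feasible set is described by one inequality, but a surrogate multiplier may change with $c$. Bodur et al. [2] showed, for packing and covering, that the cuts from all single surrogate constraints are within a factor two of the cuts from the original rows. Such a bound cannot decide whether a gap vanishes. Dokka, Letchford and Mansoor [10] found experimentally that surrogate bounds tend to be strong only on small multidimensional knapsack problems. Müller et al. [19] strengthen the dual by using several surrogate constraints.

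We show that, for 0–1 packing and covering, both questions lead back to integrality unless the matrix contains one of three special kinds of minor. In sufficiently sparse matrices even those minors make no difference. The proof starts from the structure theorems of Lovász, Padberg and Lehman. Its new ingredient is a cyclic exchange that splits the columns into sets of equal cost, each strictly better than every feasible solution.

Section 2 states the main theorem, and Section 3 gives the exchange argument. Section 4 shows that the special minors are true exceptions. Section 5 treats sparse matrices, and Section 6 total unimodularity. We do not classify the dense matrices that contain a special minor; Example 2 indicates the difficulty.

## 2. Exactness properties

**Definition.** The constraints of $(P)$ have the *exactness property* if $\nu(D_S)=\nu(P)$ for all $c$. They have the *improvement property* if $\nu(D_S)>\nu(D_L)$ for every $c$ with $\nu(D_L)<\nu(P)$.

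Integrality implies exactness, and exactness implies improvement.

Until Section 6 we take $S=\{0,1\}^n$. The constraints are $Mx\le\mathbf 1$ (*packing*) or $Mx\ge\mathbf 1$ (*covering*), where $M$ is a 0–1 matrix with column set $V$ and $|V|=n$. Rows and 0–1 vectors are identified with subsets of $V$, and feasible subsets are called *packings* or *covers*. We assume that $M$ has no zero row or column and that no row contains another. We write $w(X)=\sum_{u\in X}w_u$, $|y|$ for the sum of the entries of a vector $y$, and $J$ for the all-ones matrix.

The *conflict graph* of $M$ joins two columns if they lie in a common row. $M$ is a *clique matrix* if every clique of this graph lies in a row. The packing relaxation is integral if and only if $M$ is a clique matrix with a perfect conflict graph [6].

A *minor* of a packing problem is obtained by fixing some variables at 0 and discarding redundant rows. For a covering problem, variables may be fixed at 0 or at 1. $M$ is *ideal* if its covering relaxation is integral. It is *minimally nonideal* if it is not ideal but all its proper minors are.

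**Theorem 2.1.** *Suppose that one of the following holds:*

(i) *$(P)$ is a packing problem and $M$ is a clique matrix.*

(ii) *$(P)$ is a covering problem and no minimally nonideal minor of $M$ has a two-element cover.*

(iii) *$(P)$ is of either type, every row has between 2 and $k$ ones, every column has at most $k$ ones, and $n\ge3k^7$.*

*Then either the linear programming relaxation is integral, or there is an integer vector $c$ with*

$$\nu(D_L)=\nu(D_S)\le\nu(P)-1,\qquad -n^3\le\nu(D_L)\le n^3.$$

*Hence integrality, exactness and improvement are equivalent in these cases.*

Cases (i) and (ii) are proved in Section 3, and case (iii) in Section 5. We note some consequences.

(a) The clique formulation of a graph has the exactness property if and only if the graph is perfect. By [4] and [5], this can be tested in polynomial time.

(b) Case (ii) includes all binary clutters, that is, matrices in which every row meets every minimal cover in an odd number of elements. The odd cycles of a graph are an example. Indeed, this class is closed under minors [8]. By Section 3, each minor excluded in (ii) has a row and a minimal cover with exactly two common elements.

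(c) Replacing $c$ by $c'$ changes each of the three values by at most $\|c-c'\|_1$. So in the nonintegral alternative there is an open set of costs on which the surrogate dual closes less than any prescribed positive fraction of the gap.

All our cost vectors come with a certificate of the following kind.

**Definition.** A *witness of value $W$* for a covering problem consists of an integer vector $w\ge0$, sets $X_1,\dots,X_p\subseteq V$ and a multiplier $y\ge0$ such that:

- (W1) $w(X_j)=W$ for all $j$, and the mean $\bar x$ of the incidence vectors of the $X_j$ satisfies $M\bar x\ge\mathbf 1$;
- (W2) $yM\le w$ and $|y|=W$;
- (W3) $w(X)\ge W+1$ for every cover $X$.

For a packing problem we require instead $M\bar x\le\mathbf 1$, $yM\ge w$, and $w(X)\le W-1$ for every packing $X$.

**Lemma 2.2.** *If a minor of $M$ has a witness of value $W$, then so does $M$. Given a witness, let $c=w$ for covering and $c=-w$ for packing. Then $\nu(D_L)=\nu(D_S)\le\nu(P)-1$, and the common dual value is $W$ or $-W$, respectively.*

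**Proof.** For packing, extend $w$ by zeros. Move the multiplier of each row of the minor to a row of $M$ from which it came.

For covering, let $V_0$ and $V_1$ be the sets fixed at 0 and 1. Put $w=0$ on $V_1$ and $w=W+1$ on $V_0$, add $V_1$ to every $X_j$, and move the multipliers in the same way. Then (W1) is preserved. The rows with positive multiplier avoid $V_1$, and no entry of $yM$ exceeds $W$, so (W2) holds. A cover either meets $V_0$ or contains a cover of the minor, so (W3) holds.

The second assertion uses the usual averaging argument for surrogate duals. The point $\bar x$ satisfies every surrogate constraint, so each surrogate constraint is satisfied by some $X_j$. For covering this gives $\nu(D_S)\le W$. By (W2), $\nu(D_L)\ge\nu(P_y)\ge W$, and by (W3), $\nu(P)\ge W+1$. For packing the same inequalities hold with $-W$ in place of $W$. ∎

## 3. Gaps left by both duals

For $t\ge2$, the *delta* on $\{0,1,\dots,t\}$ has the rows $\{0,1\},\dots,\{0,t\}$ and $\{1,\dots,t\}$. It is minimally nonideal, and its minimal covers are its rows. The other minimal obstructions to integrality that we need here share a common structure.

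**Theorem 3.1** (Lovász, Padberg, Lehman). *Let $M$ be either*

(A) *the clique matrix of a minimally imperfect graph, with $r$ the largest size of a row and $s$ the largest size of a packing; or*

(B) *a minimally nonideal matrix other than a delta, with $r$ the smallest size of a row and $s$ the smallest size of a cover.*

*Then there are exactly $n$ rows $C_1,\dots,C_n$ of size $r$, and exactly $n$ packings (respectively, covers) $B_1,\dots,B_n$ of size $s$. Their incidence matrices $C$ and $B$ have all column sums equal to $r$ and $s$, respectively, and can be ordered so that*

$$CB^T=J+dI,\qquad d=rs-n.\tag{1}$$

*In case* (A), *$d=-1$ and $r,s\ge2$. In case* (B), *$d\ge1$. In both cases, $\frac1r\mathbf 1$ is the only fractional extreme point of the relaxation.*

**Proof.** See [18], [20] and [21] for (A), and [17] for (B). Both are presented in [8]. ∎

In case (B), $|C_i\cap B_i|=d+1$ gives $r,s\ge d+1\ge2$. Hence $n>r(s-1)\ge r$ in both cases. By (1), $C$ is invertible. It commutes with $J$, so

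$$B^TC=C^{-1}(J+dI)C=J+dI.\tag{2}$$

**Theorem 3.2.** *In case* (A), *and in case* (B) *with $s\ge3$, there is a witness of value at most $n^3$ whose sets partition $V$ into $r$ parts.*

**Proof.** *Step 1: a first partition.* Fix $z\in V$, and number the rows so that $C_1,\dots,C_r$ are those containing $z$. Column $z$ of (2) says that every $u\ne z$ lies in exactly one of $B_1,\dots,B_r$, while $z$ lies in $d+1$ of them. So the sets $Y_j=B_j\setminus\{z\}$, $j\le r$, partition $V\setminus\{z\}$. Our hypothesis ensures that $|Y_j|\ge2$.

In case (A), add $z$ to $Y_1$. In case (B), number the sets so that $z\in B_1\cap B_2$, and add $z$ to $Y_2$. This gives a partition $Z_1,\dots,Z_r$ of $V$ with

$$\text{(A)}\quad |Z_1|=s+1,\ \ |Z_j|=s\ \ (j\ge2);\qquad\qquad \text{(B)}\quad |Z_1|=s-1,\ \ |Z_j|\le s\ \ (j\ge2).$$

For $i>r$, the row $C_i$ avoids $z$. By (1) it meets every $Y_j$, and hence every $Z_j$, exactly once. Therefore, if $\lambda\ge0$ is supported on the indices $i>r$ and $g=\lambda C$, then

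$$g(Z_j)=|\lambda|\qquad(j=1,\dots,r).\tag{3}$$

*Step 2: the rows avoiding $z$ separate columns.* Let $u,u'$ be distinct elements of $V\setminus\{z\}$. We claim that some $C_i$ with $i>r$ contains exactly one of them.

Otherwise, for $f=e_u-e_{u'}$, the vector $Cf$ is supported on $1,\dots,r$. By (2), $df=B^T(Cf)$. So $f$ is a linear combination of the incidence vectors of $B_1,\dots,B_r$, and is constant on each $Y_j$. But $f$ takes the value 1 only at $u$, and the set $Y_j$ containing $u$ has a second element. This proves the claim.

*Step 3: ordered representatives.* Since $n>r$, the row $C_n$ meets each $Y_j$ once. As $|Y_j|\ge2$, we can choose $u_j\in Y_j$ such that

$$\text{(A)}\quad u_1\in C_n,\ \ u_2,\dots,u_r\notin C_n;\qquad\qquad \text{(B)}\quad u_1\notin C_n,\ \ u_2,\dots,u_r\in C_n.$$

Start with $\lambda=0$, and keep $g=\lambda C$. While two of $u_2,\dots,u_r$ have the same $g$-value, choose $i>r$ such that $C_i$ contains exactly one of the two. Consider the differences $g_{u'}-g_u$, where $u\in C_i$ and $u'\notin C_i$ range over $u_2,\dots,u_r$. There are at most $(r-1)^2/4$ of them, and one is zero. So some positive integer not exceeding $(r-1)^2/4$ is not among them. Add this integer to $\lambda_i$.

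This separates the chosen pair and keeps unequal values unequal. After at most $r-2$ repetitions, $u_2,\dots,u_r$ have distinct values, and

$$L:=|\lambda|\le(r-2)(r-1)^2/4 .$$

Now add $L+1$ to $\lambda_n$, so that $|\lambda|=2L+1$. After renumbering the parts $2,\dots,r$, we have integers

$$\text{(A)}\quad g_{u_1}>g_{u_2}>\dots>g_{u_r};\qquad\qquad \text{(B)}\quad g_{u_1}<g_{u_2}<\dots<g_{u_r}.\tag{4}$$

*Step 4: the exchange.* Pass each representative to the next part:

$$X_1=(Z_1\setminus\{u_1\})\cup\{u_r\},\qquad X_j=(Z_j\setminus\{u_j\})\cup\{u_{j-1}\}\quad(j\ge2).$$

Put $\eta=|\lambda|+1$, $w=g+\eta\mathbf 1$ and $T=|\lambda|+\eta s$.

In case (A), a packing meets each $C_i$ at most once and has at most $s$ elements. Its weight is therefore at most $T$. By (3) and (4), $w(X_j)\ge T+1$ for $j\ge2$. Also

$$w(X_1)\ge\eta(s+1)=T+1 .$$

Lower the weights within each part, keeping them nonnegative integers, until every part weighs exactly $W=T+1$. No packing gains weight.

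In case (B), a cover meets each $C_i$ and has at least $s$ elements. Its weight is therefore at least $T$. By (3) and (4), $w(X_j)\le T-1$ for $j\ge2$. Since $g_{u_r}\le|\lambda|$, also

$$w(X_1)\le2|\lambda|+\eta(s-1)=T-1 .$$

Raise one weight in each part until every part weighs exactly $W=T-1$. No cover loses weight.

In both cases (W3) holds. The mean of the parts is $\frac1r\mathbf 1$, which satisfies the constraints, so (W1) holds as well.

*Step 5: the multiplier.* For the adjusted weights, solve $yC=w$. Summing the entries gives $r|y|=w(V)=rW$, so $|y|=W$. Multiplying by $B^T$ and using (1) gives

$$w(B_i)=W+dy_i .$$

By (W3), $w(B_i)-W$ is nonzero and has the sign of $d$. Hence $y>0$. With multiplier zero on the remaining rows of $M$, this proves (W2).

Finally, $\eta=2L+2\le r^3/2$, so $W\le T+1=\eta(s+1)\le r^3(s+1)/2$. This is at most $n^3$, because $n>rs$ in case (A), and $n>r(s-1)$ with $s\ge3$ in case (B). ∎

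**Proof of Theorem 2.1(i) and (ii).** Suppose the relaxation is not integral. In case (i), the conflict graph has a minimally imperfect induced subgraph, whose clique matrix is a minor of $M$. In case (ii), $M$ has a minimally nonideal minor. By hypothesis this minor is not a delta and has $s\ge3$. Apply Theorem 3.2 and Lemma 2.2. ∎

Part of the conclusion needs none of the hypotheses (i)–(iii).

**Corollary 3.3.** *If a packing problem has the exactness property, its conflict graph is perfect. If a covering problem has the improvement property, each of its minimally nonideal minors has a two-element cover.*

**Proof.** The second statement follows from Theorem 3.2 and Lemma 2.2. For the first, suppose the conflict graph has a minimally imperfect induced subgraph. Take the witness for that subgraph and extend $w$ by zeros. The rows of $M$ are cliques and its packings are stable sets, so (W1) and (W3) hold for $M$. These alone give $\nu(D_S)\le-W<\nu(P)$. ∎

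Every set packing problem with the exactness property is therefore solvable in polynomial time by the method of [14], without solving any knapsack problem.

**Example 1.** For an odd cycle of length $n\ge5$ we have $r=2$ and $L=0$, so the construction gives $W=n+1$.

For the complement of the cycle $0,1,\dots,2r$, take

$$w_0=r,\qquad w_{2j-1}=2r-j,\qquad w_{2j}=r+j-1\qquad(j=1,\dots,r).$$

Two cyclically consecutive vertices weigh at most $3r-1$. The sets $\{0,2,2r-1\}$ and $\{2j-3,2j\}$, $j=2,\dots,r$, partition the vertices, and each weighs $3r$. Step 5 completes a witness of value $3r$.

By the strong perfect graph theorem [5], these are the only minimally imperfect graphs. So $n^3$ can be replaced by $3n/2$ in Theorem 2.1(i). This order is best possible. On an odd cycle the maximum stable sets have mean $\frac{n-1}{2n}\mathbf 1$, so the gap is at most a fraction $1/n$ of the linear programming bound. A gap of at least one thus needs $W\ge n$.

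## 4. Gaps closed by the surrogate dual

The hypotheses of Theorem 2.1(i) and (ii) exclude three kinds of minor, which we call *special*:

1. the packing matrices $J-I$ of order $t\ge3$;
2. the deltas;
3. the covering matrices of Theorem 3.1(B) with $s=2$.

For the first kind, suppose $M$ is not a clique matrix and take a minimal clique that lies in no row. It has $t\ge3$ elements, and its columns give the minor $J-I$. In the third kind, $d=1$ and $n=2r-1$. These matrices are among the blockers of extended odd holes studied by Abdi and Lee [1].

**Theorem 4.1.** *Every special matrix has the exactness property.*

**Proof.** The rows of $J-I$ add up to $(t-1)\sum_u x_u\le t$. The binary solutions of this inequality are exactly the packings.

For a delta, use multiplier 1 on each row $\{0,i\}$ and $1/t$ on the row $\{1,\dots,t\}$. This gives

$$tx_0+\Big(1+\frac1t\Big)\sum_{i=1}^tx_i\ \ge\ t+\frac1t .$$

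The maximal noncovers are $\{0\}$ and the sets $\{1,\dots,t\}\setminus\{i\}$. Their left sides are $t$ and $t-1/t$, so every noncover is excluded.

For the third kind, we may assume $\nu(D_L)<\nu(P)$. Then $\frac1r\mathbf 1$ solves the linear program. Its only tight constraints are the rows of $C$, so $w:=c$ equals $yC$ for some $y\ge0$. Let $\mu=\min_iy_i$ and $y'=y-\mu\mathbf 1$. By (1), some $B_i$ has weight $\beta=|y|+d\mu$, so $\nu(P)\le\beta$. Since $n+d=rs$, every set $X$ with incidence vector $x$ satisfies

$$w(X)-\beta=y'(Cx-\mathbf 1)+r\mu\,(|X|-s).\tag{5}$$

Let $w(X)<\nu(P)$. If $|X|\ge2=s$, then (5) gives $y'(Cx-\mathbf 1)<0$. If $|X|\le1$, then $y'(Cx-\mathbf 1)\le0$ and $\mathbf 1(Cx-\mathbf 1)\le r-n<0$. For small $\varepsilon>0$, the multiplier $y'+\varepsilon\mathbf 1$ therefore excludes all of these finitely many sets $X$. Hence $\nu(D_S)=\nu(P)$. ∎

Theorems 3.2 and 4.1 together settle the minimally nonideal matrices.

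**Corollary 4.2.** *For a minimally nonideal matrix, the following are equivalent: the exactness property, the improvement property, and the existence of a two-element cover.*

Identity (5) also shows that Theorem 3.2 depends on having only one surrogate constraint.

**Corollary 4.3.** *For each matrix in Theorem 3.1 and each $c$, there are two surrogate constraints which, imposed together on $S$, give the value $\nu(P)$.*

**Proof.** Again assume $\nu(D_L)<\nu(P)$. Let $w=-c$ in case (A) and $w=c$ in case (B). The derivation of (5) applies for every $s$. Use the multipliers $\mathbf 1$ and $y'$ on the rows of $C$. The first forces $|X|\le s$ in case (A) and $|X|\ge s$ in case (B). By (5), a set that also satisfies the second is no better than the feasible set $B_i$ of weight $\beta$. ∎

## 5. Sparse constraints

The exactness of a special matrix is destroyed by a few unrelated constraints. By *adding a pair* we mean adding two new columns and one row that contains just those two columns.

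**Lemma 5.1.** *A special matrix whose rows have at most $k$ ones has at most $2k$ columns. After adding a suitable number $N\le k-1$ of pairs, it has a witness of value at most $k^2$.*

**Proof.** Note that $k\ge2$. Give each new column weight 1 and each new row multiplier 1. We construct $N+1$ sets $X_0,\dots,X_N$, which together use the columns of each pair $N+1$ times. Their mean then satisfies the new rows with equality. For $j=1,\dots,N$, let $E_j$ contain both columns of pair $j$ and one column of every other pair.

*The matrix $J-I$ of order $t\le k+1$.* Take $N=t-2$. Give the old columns weight $t-1$ and the old rows multiplier 1. Let $X_0$ consist of two old columns. Let $X_j$ consist of $E_j$ and the $j$th remaining old column. Every set has weight $2t-2=|y|$, while a packing has weight at most $2t-3$.

*The delta, with $t\le k$.* Take $N=t-1$, $w_0=t(t-1)$ and $w_1=\dots=w_t=t$. Use multiplier $t-1$ on each row $\{0,i\}$ and 1 on $\{1,\dots,t\}$. Let $X_0=\{1,\dots,t\}$ and $X_j=\{0\}\cup E_j$. Every set has weight $t^2=|y|$, while a cover has weight at least $t^2+t-1$.

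*The third kind, with $r\le k$ and $2r-1$ columns.* Take $N=r-1$. Give the old columns weight $r$ and the rows of $C$ multiplier 1. Partition the old columns into one singleton and $r-1$ two-element sets. Let $X_0$ consist of the singleton and all new columns. Let $X_j$ consist of the $j$th two-element set and one column from each pair other than pair $j$. Every set has weight $3r-2=|y|$, while a cover has weight at least $3r-1$.

On the old columns, the three means are $\frac1{t-1}\mathbf 1$, $(1-\frac1t,\frac1t,\dots,\frac1t)$ and $\frac1r\mathbf 1$. Each satisfies the old rows. In each case $yM=w$ and $W\le k^2$. ∎

**Proof of Theorem 2.1(iii).** By cases (i) and (ii), we may assume that $M$ has a special minor. Its column set $U$ has at most $2k$ elements.

A ball of radius three in the conflict graph has at most $k^6$ vertices. Since $n\ge3k^7$, we can choose $k-1$ columns, one at a time, at distance at least four from $U$ and from each other. For the first $N$ of them, with $N$ as in Lemma 5.1, choose rows $R_1,\dots,R_N$ containing them. These rows are at distance at least three from $U$ and at least two from each other.

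For packing, keep $U$ and two columns of each $R_j$, and fix all other variables at 0. The result is the special minor with $N$ pairs added.

For covering, let $V_0$ be the set fixed at 0 in forming the special minor. Let $V_0'$ consist of its members adjacent to $U$. The special minor has no empty row, so every row of $M$ contained in $U\cup V_0$ meets $U$. Such a row therefore lies in $U\cup V_0'$.

Now fix $V_0'$ at 0, and fix everything outside $U\cup V_0'\cup R_1\cup\dots\cup R_N$ at 1. By the distance conditions, a surviving row lies in $U\cup V_0'$ or in a single $R_j$. In the latter case it equals $R_j$. Fix all but two variables of each $R_j$ at 0. The result is again the special minor with $N$ pairs added.

Lemmas 5.1 and 2.2 finish the proof. ∎

**Corollary 5.2.** *Let $M$ be any packing or covering matrix, let $k$ be its largest row size, and form $M^+$ by adding $k-1$ pairs. Then $M^+$ has the exactness property if and only if the relaxation of $M$ is integral. The same holds for the improvement property.*

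**Proof.** Adding pairs preserves integrality. If the relaxation of $M$ is not integral, then $M$ has either a minor covered by Theorem 3.2 or a special minor. In both cases a minor of $M^+$ has a witness. ∎

Testing whether a matrix is ideal is coNP-hard [9]. By Corollary 5.2, so is testing either property for covering matrices.

When every row has two ones, we can give the complete list.

**Corollary 5.3.** *For a graph without isolated vertices, the edge constraints $x_u+x_{u'}\le1$ have the exactness property if and only if the graph is bipartite or is a triangle. The same holds for the improvement property.*

**Proof.** Bipartite graphs have integral relaxations, and the triangle is $J-I$ of order three. An induced odd cycle of length at least five has a witness by Theorem 3.2. So let the graph properly contain a triangle $\{1,2,3\}$.

If the triangle is a component, apply Lemma 5.1 with an edge from another component. Otherwise we may assume that a vertex 4 has the neighbors $\{1\}$, $\{1,2\}$ or $\{1,2,3\}$ in the triangle. The sets $\{1,4\}$ and $\{2,3\}$ then form a witness with the following data. ∎

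| Neighbors of 4 | $(w_1,w_2,w_3,w_4)$ | Edges with multiplier 1 | $W$ |
|---|---|---|---|
| 1 | (3, 2, 2, 1) | 12, 13, 14, 23 | 4 |
| 1, 2 | (2, 2, 1, 1) | 12, 14, 23 | 3 |
| 1, 2, 3 | (1, 1, 1, 1) | 14, 23 | 2 |

For dense matrices with special minors, exactness can depend on numerical thresholds.

**Example 2.** The packing problem formed from two disjoint copies of $J-I$ of order $t\ge3$ has the exactness property if and only if $t\ge7$.

Let $a_i$ be the larger of zero and the largest weight in copy $i$, and suppose $a_1\ge a_2$. The best packing weighs $a_1+a_2$. If a heavier set has $n_i$ elements in copy $i$, then $3n_1+2n_2\ge6$. For $t\ge7$, the surrogate constraint $3n_1+2n_2\le5t/(t-1)$ excludes every such set.

For $t\le6$, use weight 3 throughout the first copy and weight 2 throughout the second. Choose a uniformly random two-element subset of the first copy with probability $3/5$. Otherwise choose a uniformly random three-element subset of the second. The mean is $\frac6{5t}\mathbf 1$, which satisfies the constraints. Hence $\nu(D_S)\le-6<-5=\nu(P)$.

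## 6. Varying the right-hand side

Hoffman and Kruskal [15] characterized total unimodularity by integrality for all integer right-hand sides. For $0,\pm1$ matrices, the surrogate dual gives the same class once the variables may take four values.

**Theorem 6.1.** *Let $A$ have entries $0,\pm1$, and let $S=\{0,1,2,3\}^n$. The following are equivalent:*

(i) *$A$ is totally unimodular.*

(ii) *The exactness property holds for every integer $b$ for which $(P)$ is feasible.*

(iii) *The improvement property holds for every such $b$.*

**Proof.** By [15], (i) implies (ii), and (ii) implies (iii).

Suppose (i) fails, and let $H$ be a minimal submatrix that is not totally unimodular. By a theorem of Camion and Gomory ([3]; see also [8]), $H$ is square, each of its rows has an even number of nonzeros, and every entry of $H^{-1}$ is $\pm\frac12$. Its order is at least two.

Let $h_1$ and $h_2$ be the first two columns of $H^{-1}$, and let $q=\frac32\mathbf 1$. Extend all three by zeros outside the columns of $H$. On the rows of $H$ put $b=Aq$, which is integer there. On the other rows choose $b$ so large that they are redundant. Then $q-h_1$ is feasible in $(P)$.

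Let $y=(1,2,1,\dots,1)$ on the rows of $H$ and $y=0$ elsewhere. Let $e$ be 0 on the columns of $H$ and 1 elsewhere, and put $c=e-yA$. Then

$$cx=-yb+y(b-Ax)+ex .$$

So $q$ is the unique optimum of the linear programming relaxation, with value $-yb$. Since $q$ is fractional and the data are integer, $\nu(P)\ge-yb+1$.

The two points $q\pm(2h_1-h_2)$ belong to $S$ and have mean $q$. Both have cost $-yb$, because $yA(2h_1-h_2)=2y_1-y_2=0$. One of them satisfies any given surrogate constraint. Hence $\nu(D_S)=\nu(D_L)<\nu(P)$, and (iii) fails. ∎
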